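\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{restated}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\Vbar{\mathrel{\perp\!\!\!\perp}}
\def\bR{{\mathbb R}}
\def\bE{{\mathbb E}}
\def\x{\mathbf{x}}
\def\X{\mathbf{X}}
\def\U{\mathbf{U}}
\def\bS{\mathbf{S}}
\def\cF{{\mathcal F}}

\title{A Short Proof of Long-term Causal Identification\\ via Quasi-Differencing Sequential Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
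A short experiment can correct the confounding in a long observational study, provided that the short- and long-term biases are related.
Chen et al.~\cite{chen2025sequential} identify heterogeneous long-term effects under the Functional Conditional Additive Equi-Confounding Bias (FCAECB) assumption, by which each time step multiplies the bias by a function $f$ of the covariates.
Their proof derives propensity-weighted decompositions of two effects and eliminates the unobserved terms between them.
We prove the same theorem by a chain of three equalities.
The long-term outcome minus a suitable multiple of the last short-term outcome has no confounding bias, so the observational data give its mean, and the experiment gives the mean of the part that was subtracted.
The proof involves no propensity score and no auxiliary result.
We also give an elementary derivation of the convergence rate of the associated estimator: pointwise for an explicit second-stage fit, and in empirical norm for every bounded class containing $f$.
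\end{abstract}

\section{Introduction}

Experiments usually end before the outcomes of greatest interest can be measured.
Observational records cover longer periods, but treatment in them may depend on unrecorded variables.
Long-term causal inference combines the two sources, and its basic question is which assumptions make the combination sufficient, and why.

Ghassami et al.~\cite{ghassami2022} give one answer with the Conditional Additive Equi-Confounding Bias (CAECB) assumption, under which the short- and long-term outcomes carry the same bias.
Chen et al.~\cite{chen2025sequential} consider a sequence $S_1,\dots,S_T$ of short-term outcomes and a long-term outcome $Y=S_{T+\mu}$, and let the bias change by a factor $f(\X)$ at each step.
Their main theorem \cite[Theorem~4.7]{chen2025sequential} identifies the heterogeneous long-term effect under this Functional CAECB (FCAECB) assumption.
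To prove it, they expand both potential-outcome means over the treatment arms, insert four cancelling terms, and regroup the result into a propensity-weighted sum of biases.
They then decompose the short-term effect in the same way and combine the two expressions \cite[Appendix~G]{chen2025sequential}.

The propensity score is absent from the final formula, and we show that the proof does not need it either.
We split the outcome before taking any expectation:
\begin{equation}\label{eq:split}
Y(a)=\underbrace{Y(a)-f^\mu(\X)S_T(a)}_{\text{no bias in the observational data}}
\;+\;\underbrace{f^\mu(\X)S_T(a)}_{\text{no bias in the experiment}} .
\end{equation}
Each part is then averaged in the data source where it has no bias.
Our contributions are the following.
\begin{itemize}[leftmargin=12pt]
\item \textbf{A Short Proof of Identification:} We prove the identification theorem of \cite{chen2025sequential} at full strength, directly from the assumptions.
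The argument yields each potential-outcome mean separately, and the recursion for the observable biases, proved by another expansion in \cite{chen2025sequential}, becomes a special case.
\item \textbf{An Elementary Convergence Analysis:} We bound the error of the estimator by one deterministic inequality, which holds even where the bias vanishes.
The pointwise rate of \cite[Theorem~5.5]{chen2025sequential} follows for an explicit choice of the second stage. That choice is left open in \cite{chen2025sequential}, and we show that it cannot be arbitrary.
\end{itemize}

\section{Related Work}

\textbf{Long-term causal inference}
Identification by data combination has been obtained from latent unconfoundedness \cite{athey2020}, from sequential outcomes used as proxies \cite{imbens2022}, and from equi-confounding \cite{ghassami2022}.
Recent work treats other observation schemes \cite{kawato2026,liu2026}.
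For $f=1$, the formula studied here is due to Ghassami et al.~\cite[Theorem~6]{ghassami2022} in averaged form.
Its conditional form appears in \cite[Theorem~1]{chen2025nonparametric} and \cite[Theorem~3.7]{chen2025sequential}, each time with the propensity-weighted proof described above.
For general $f$, the assumption, the formula and the estimator are due to \cite{chen2025sequential}, whose proof is the only one we know.
One could also rescale $S_T$ and quote the case $f=1$, but this leaves the work inside the quoted theorem.
Our proof covers that case as well.

\textbf{Removing latent confounding by differencing}
The device in Eq.~\eqref{eq:split} is classical.
Subtracting an equally confounded outcome underlies difference-in-differences and negative outcome control \cite{sofer2016}.
Subtracting a multiple of an earlier outcome is the quasi-differencing of panel econometrics \cite{holtz1988}, which Callaway and Karami~\cite{callaway2023} apply to treatment effects.
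In data combination, Ghassami et al.\ observe that equi-confounding means equal expected changes in the two arms \cite[Remark~3]{ghassami2022}, and their bespoke instrumental variable formulas add an experimental short-term effect to a functional of $Y-S$ \cite[Theorem~9]{ghassami2022}.
Park and Sasaki~\cite[Assumption~2.4]{park2024} state CAECB for the untreated outcome as mean independence of this difference, which also occurs in the pseudo-outcomes of \cite{chen2025nonparametric}.
These are the closest precedents of our argument.
What we add is that FCAECB gives the same mean independence for a quasi-difference, and that this replaces the whole bias calculation.
For estimation we use the standard basic inequality of least squares; see, e.g., \cite{vandegeer2000}.

\section{Preliminaries}

\subsection{Notations, Problem Definition, Basic Assumptions}

We keep the notation of \cite{chen2025sequential}.
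A unit has covariates $\X\in\bR^d$, latent confounders $\U$, a treatment $A\in\{0,1\}$, and a label $G\in\{E,O\}$ for the experimental or observational sample.
The real outcomes $\bS=[S_1,\dots,S_T]$ are recorded in both samples.
The outcome $Y=S_{T+\mu}$, with $\mu\ge1$ an integer, is recorded only when $G=O$.
The potential outcomes $S_t(a)$ and $Y(a)=S_{T+\mu}(a)$ are integrable.
Statements given $\X=\x$ refer to a regular conditional distribution and hold for $\x$ outside a null set.
For $g\in\{E,O\}$ and $t\le T$, define the regression functions and the observable confounding bias by
\begin{gather*}
\mu_{S_t}^g(a,\x)=\bE[S_t\mid A=a,\X=\x,G=g],\qquad
\mu_Y^O(a,\x)=\bE[Y\mid A=a,\X=\x,G=O],\\
\omega_t(\x)=\mu_{S_t}^E(1,\x)-\mu_{S_t}^E(0,\x)+\mu_{S_t}^O(0,\x)-\mu_{S_t}^O(1,\x).
\end{gather*}

\textbf{Task}: Recover the heterogeneous long-term effect $\tau(\x)=\bE[Y(1)-Y(0)\mid\X=\x]$ from the two samples.

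The basic assumptions of \cite{chen2025sequential} are as follows, each for both values of $a$.

\begin{assumption}[Consistency]\label{as:cons}
On the event $A=a$, we have $(\bS,Y)=(\bS(a),Y(a))$.
\end{assumption}

\begin{assumption}[Positivity]\label{as:pos}
Both $P(A=a\mid\X=\x)$ and $P(G=O\mid A=a,\X=\x)$ lie in $(0,1)$.
\end{assumption}

\begin{assumption}[Observational Data]\label{as:obs}
$A\Vbar\{Y(a),\bS(a)\}\mid\X,\U,G=O$.
\end{assumption}

\begin{assumption}[Experimental Data]\label{as:exp}
$A\Vbar\{Y(a),\bS(a)\}\mid\X,G=E$.
\end{assumption}

\begin{assumption}[Data Combination]\label{as:comb}
$G\Vbar\{Y(a),\bS(a)\}\mid\X$.
\end{assumption}

Assumption~\ref{as:obs} is listed to match the original statement. None of our proofs uses it.

\subsection{FCAECB Assumption}

For $t\le T+\mu$, the two observational arms differ in their mean potential outcome by
\[
b_t(a,\x)=\bE[S_t(a)\mid\X=\x,A=0,G=O]-\bE[S_t(a)\mid\X=\x,A=1,G=O].
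\]

\begin{assumption}[FCAECB \cite{chen2025sequential}]\label{as:f}
There is a real function $f$ such that $b_{t+1}(a,\x)=f(\x)\,b_t(a,\x)$ for $a\in\{0,1\}$ and $1\le t<T+\mu$.
\end{assumption}

We write $f^\mu(\x)$ for the $\mu$-th power of $f(\x)$, which may have any sign or be zero.

\section{Long-term Identification under Functional CAECB Assumption}

Eq.~\eqref{eq:tau} below is the conclusion of \cite[Theorem~4.7]{chen2025sequential}, under the same hypotheses.

\begin{theorem}\label{th:id}
Under Assumptions~\ref{as:cons}--\ref{as:f}, for $a\in\{0,1\}$,
\begin{equation}\label{eq:arm}
\bE[Y(a)\mid\X=\x]=\mu_Y^O(a,\x)+f^\mu(\x)\bigl(\mu_{S_T}^E(a,\x)-\mu_{S_T}^O(a,\x)\bigr).
\end{equation}
In particular,
\begin{equation}\label{eq:tau}
\tau(\x)=\mu_Y^O(1,\x)-\mu_Y^O(0,\x)+f^\mu(\x)\,\omega_T(\x).
\end{equation}
\end{theorem}

Appendix~\ref{app:id} contains the proof.
The means of the first part of Eq.~\eqref{eq:split} in the two observational arms differ by $b_{T+\mu}-f^\mu b_T=0$.
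It then remains to assign each part to its data source, restrict to the arm $A=a$, and apply consistency.

\begin{remark}[What the Proof Needs]
Assumption~\ref{as:f} enters only through the relation $b_{T+\mu}(a,\x)=f^\mu(\x)b_T(a,\x)$.
Under the basic assumptions, this relation is also necessary for Eq.~\eqref{eq:arm}.
Indeed, the chain in Appendix~\ref{app:id} shows that Eq.~\eqref{eq:arm} holds exactly when the observational mean of the quasi-difference equals its mean in arm $a$.
Since both arms have positive probability, their means must then agree.
\end{remark}

The function $f$ is defined through potential outcomes.
Applying the theorem over a single time step removes it from the formula.

\begin{proposition}\label{pr:omega}
Under Assumptions~\ref{as:cons}--\ref{as:f}, $\omega_{t+1}(\x)=f(\x)\omega_t(\x)$ for $1\le t<T$.
Hence, if $T\ge2$,
\begin{equation}\label{eq:observable}
f^\mu(\x)\,\omega_T(\x)=
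\begin{cases}
\omega_T(\x)^{\mu+1}/\omega_{T-1}(\x)^{\mu}, & \omega_{T-1}(\x)\ne0,\\
0, & \omega_{T-1}(\x)=0.
\end{cases}
\end{equation}
\end{proposition}

See Appendix~\ref{app:omega} for the proof.
The recursion is that of \cite[Proposition~4.3]{chen2025sequential}.
By Eq.~\eqref{eq:observable}, two short-term outcomes make $\tau(\x)$ a functional of the observed distribution, even where $f(\x)$ is not.
For $T=1$, Eq.~\eqref{eq:tau} still holds and is to be read with $f$ given.

\section{Long-term Causal Effect Estimation}

This section treats the estimator of \cite{chen2025sequential}; Theorem~\ref{th:id} does not depend on it.
Throughout, Assumptions~\ref{as:cons}--\ref{as:f} hold, $T\ge2$, and limits are taken as $n\to\infty$ with $T$ and $\mu$ fixed.

\subsection{Estimator}

\begin{itemize}[leftmargin=28pt]
\item[S1.] Fit the regression functions, and obtain $\hat\omega_t$ by substituting the fits into the definition of $\omega_t$.
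\item[S2.] Given sampled covariates $\x_1,\dots,\x_n$, let $\hat f$ minimize $\sum_{i=1}^n\ell(g(\x_i),\x_i)$ over $g$ in a class $\cF$, where
\[
\ell(z,\x)=\sum_{t=1}^{T-1}\bigl(\hat\omega_{t+1}(\x)-z\,\hat\omega_t(\x)\bigr)^2 .
\]
\item[S3.] Return $\hat\tau(\x)=\hat\mu_Y^O(1,\x)-\hat\mu_Y^O(0,\x)+\hat f^\mu(\x)\hat\omega_T(\x)$.
\end{itemize}

The class $\cF$ is not specified in \cite{chen2025sequential}.
When it consists of all functions bounded by $L$, one solution of S2 minimizes $\ell(\cdot,\x)$ over $[-L,L]$ at every $\x$.
We call it the \emph{pointwise fit}.
It is the slope $\sum_{t<T}\hat\omega_t\hat\omega_{t+1}/\sum_{t<T}\hat\omega_t^2$ truncated to $[-L,L]$, with the value $0$ if the denominator vanishes.

\subsection{Convergence Rate Analyses}

Put $r_s=n^{-s/(2s+d)}$.
The analysis in \cite{chen2025sequential} assumes that $\mu_{S_t}^E$, $\mu_{S_t}^O$ and $\mu_Y^O$ are estimated at Stone's rates \cite{stone1980} $r_\alpha$, $r_\beta$ and $r_\gamma$, and that $f$ lies in a H\"older ball of smoothness $\eta$.
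Theorem~5.5 there asserts that
\begin{equation}\label{eq:sourcerate}
\hat\tau(\x)-\tau(\x)=O_p\Bigl(r_\gamma+r_\alpha+r_\beta+\sum_{s\in\{\eta,\alpha,\beta\}}\frac{\mu\, r_s}{(T-1)^{s/(2s+d)}}\Bigr).
\end{equation}
We retain only the first-stage rates and the boundedness of $f$.
Let $e_t=\hat\omega_t-\omega_t$ and $\varepsilon=(\sum_{t=1}^Te_t^2)^{1/2}$, and let $e_Y$ be the error of $\hat\mu_Y^O(1,\cdot)-\hat\mu_Y^O(0,\cdot)$.
Let $Q$ be either the point mass at a fixed $\x$ or the empirical measure of $\x_1,\dots,\x_n$, and write $\|\cdot\|$ for the norm of $L^2(Q)$.

\begin{assumption}[Rates and Boundedness]\label{as:rate}
$\|e_Y\|=O_p(r_\gamma)$, $\|e_t\|=O_p(r_\alpha+r_\beta)$ for $t\le T$, and $|f|\le L$ for a constant $L\ge1$.
\end{assumption}

Only the product $(\hat f-f)\omega_{T-1}$ matters for $\hat\tau$, and the loss in S2 controls this product directly.

\begin{lemma}\label{le:det}
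If $|f|,|\hat f|\le L$ with $L\ge1$, and $\int\ell(\hat f(\x),\x)\,dQ\le\int\ell(f(\x),\x)\,dQ$, then
\[
\|\hat\tau-\tau\|\le\|e_Y\|+5\mu L^{\mu+1}\|\varepsilon\|.
\]
\end{lemma}

The proof, in Appendix~\ref{app:det}, is deterministic.
It replaces the route of \cite{chen2025sequential} through the ratios $\hat\omega_{t+1}/\hat\omega_t$, sample splitting, and Kennedy's pseudo-outcome regression bound \cite{kennedy2023}.

\begin{theorem}\label{th:rate}
Under Assumption~\ref{as:rate}, $\|\hat\tau-\tau\|=O_p(r_\gamma+r_\alpha+r_\beta)$ in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $Q$ is the point mass at $\x$ and $\hat f$ is the pointwise fit;
\item $Q$ is the empirical measure and $\hat f$ is any solution of S2 over any class that contains $f$ and is bounded by $L$.
\end{enumerate}
In case (i), suppose also that $\bE|e_Y(\x)|\le Cr_\gamma$ and $\bE|e_t(\x)|\le C(r_\alpha+r_\beta)$ for all $t\le T$. Then, for every $K>0$,
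\begin{equation}\label{eq:uniform}
\limsup_{n\to\infty}P\Bigl(|\hat\tau(\x)-\tau(\x)|>K\Bigl[r_\gamma+L^{3\mu}\max\Bigl\{1,\frac{\mu}{T-1}\Bigr\}(r_\alpha+r_\beta)\Bigr]\Bigr)\le\frac{4C}{K}.
\end{equation}
\end{theorem}

We prove this in Appendix~\ref{app:rate}.
Case (i) gives Eq.~\eqref{eq:sourcerate} for the pointwise fit, with no smoothness of $f$ and no term in $\eta$.

\begin{remark}[Dependence on $\mu$ and $T$]
Eq.~\eqref{eq:uniform} is needed only if Eq.~\eqref{eq:sourcerate} is read with a constant independent of $T$ and $\mu$.
The proof in \cite[Appendix~I]{chen2025sequential} absorbs bounds on $f^\mu$ and $\hat f^\mu$ into that constant.
With $L^\mu$ absorbed in the same way, Eq.~\eqref{eq:uniform} implies Eq.~\eqref{eq:sourcerate} and improves the factors $\mu/(T-1)^{s/(2s+d)}$ to $\mu/(T-1)$.
\end{remark}

\section{Conclusion}

Under FCAECB, the quasi-difference $Y(a)-f^\mu(\X)S_T(a)$ is mean independent of treatment in the observational data, given the covariates.
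The identification theorem of \cite{chen2025sequential} follows from this fact in three equalities, and its one-step case gives the recursion for the confounding biases.
Comparing the least-squares loss at $\hat f$ with the loss at $f$ then bounds the error of the estimator.

\appendix

\section{Limitations}\label{app:lim}

Theorem~\ref{th:id} carries no restriction beyond those of \cite{chen2025sequential}.
The estimation results differ from theirs in two respects.

First, we give no rate for $\hat f$ itself.
The rate in \cite[Lemma~5.4]{chen2025sequential} needs an additional nondegeneracy condition.
If all $b_t$ vanish, then $f=0$ and $f=1$ both satisfy Assumption~\ref{as:f} for the same distribution, and no estimator converges to both.
Whenever a rate for a bounded $\hat f$ is available, Eq.~\eqref{eq:product} below transfers it to $\hat\tau$.

Second, our pointwise rate concerns the pointwise fit, which uses a bound $L$ on $|f|$.
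Some restriction on S2 is unavoidable: Eq.~\eqref{eq:sourcerate} can fail for a class that depends on $n$, even if it contains $f$ and is uniformly bounded and Lipschitz.

\begin{example}
Take $T=2$, $\mu=1$, and $\X$ uniform on $[0,1]$.
Let $U\in\{0,1\}$ and $G$ be fair coins, independent of each other and of $\X$.
Let $A=U$ when $G=O$, and let $A$ be a further independent fair coin when $G=E$.
Set $S_t(a)=-U$ for all $t$ and $a$.
Assumptions~\ref{as:cons}--\ref{as:f} hold with $f=\omega_1=\omega_2=1$.
All regression functions are constant in $\x$, so we may take $\alpha=\beta=\gamma=\eta=1$. Eq.~\eqref{eq:sourcerate} then asserts the rate $r=n^{-1/3}$.

Suppose that the first-stage fits are exact, except that $\hat\mu_{S_2}^E(1,\cdot)$ is too large by $r$.
Thus $\hat\omega_1=1$ and $\hat\omega_2=1+r$.
Let $\cF=\{f,g_n\}$, where $g_n(\x)=1+r+h\exp(-\x/h)$ and $h=n^{-1/4}$.
Both functions are bounded by $3$ and are $1$-Lipschitz.
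The average loss of $f$ is $r^2$, while that of $g_n$ has expectation at most $h^3/2=o(r^2)$.
By Markov's inequality, $\hat f=g_n$ with probability tending to one.
On that event, $\hat\tau(0)-\tau(0)=(1+r+h)(1+r)-1\ge n^{-1/4}$, so the error is not $O_p(r)$.
\end{example}

\section{Proof of Theorem~\ref{th:id}}\label{app:id}

For convenience we repeat the statement.

\begin{restated}
Under Assumptions~\ref{as:cons}--\ref{as:f}, for $a\in\{0,1\}$,
\[
\bE[Y(a)\mid\X=\x]=\mu_Y^O(a,\x)+f^\mu(\x)\bigl(\mu_{S_T}^E(a,\x)-\mu_{S_T}^O(a,\x)\bigr),
\]
and hence $\tau(\x)=\mu_Y^O(1,\x)-\mu_Y^O(0,\x)+f^\mu(\x)\omega_T(\x)$.
\end{restated}

\begin{proof}
Write $\bE_\x$ for expectation given $\X=\x$. By Assumption~\ref{as:pos}, we may condition further on any value of $(A,G)$.
Put $c=f^\mu(\x)$ and $R=Y(a)-c\,S_T(a)$.
Assumption~\ref{as:f}, applied $\mu$ times, gives
\[
\bE_\x[R\mid A=0,G=O]-\bE_\x[R\mid A=1,G=O]=b_{T+\mu}(a,\x)-c\,b_T(a,\x)=0 .
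\]
The two means are equal, so each equals their weighted average $\bE_\x[R\mid G=O]$. Therefore
\begin{align*}
\bE_\x[Y(a)]
&=\bE_\x[R\mid G=O]+c\,\bE_\x[S_T(a)\mid G=E]
&&\text{(Assumption~\ref{as:comb})}\\
&=\bE_\x[R\mid A=a,G=O]+c\,\bE_\x[S_T(a)\mid A=a,G=E]
&&\text{(above; Assumption~\ref{as:exp})}\\
&=\mu_Y^O(a,\x)-c\,\mu_{S_T}^O(a,\x)+c\,\mu_{S_T}^E(a,\x)
&&\text{(Assumption~\ref{as:cons})}.
\end{align*}
Subtracting the case $a=0$ from the case $a=1$ gives the formula for $\tau(\x)$.
\end{proof}

\section{Proof of Proposition~\ref{pr:omega}}\label{app:omega}

The claims are that $\omega_{t+1}=f\omega_t$ for $t<T$, and that Eq.~\eqref{eq:observable} holds.

\begin{proof}
The assumptions remain true with $S_1,\dots,S_t$ as the short-term outcomes and $S_{t+1}$ as the long-term outcome.
Theorem~\ref{th:id} with horizon $1$ therefore gives
\[
\bE[S_{t+1}(1)-S_{t+1}(0)\mid\X=\x]=\mu_{S_{t+1}}^O(1,\x)-\mu_{S_{t+1}}^O(0,\x)+f(\x)\omega_t(\x).
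\]
By Assumptions~\ref{as:comb}, \ref{as:exp} and \ref{as:cons}, the left side is $\mu_{S_{t+1}}^E(1,\x)-\mu_{S_{t+1}}^E(0,\x)$, which proves the recursion.
Taking $t=T-1$, we get $f(\x)=\omega_T(\x)/\omega_{T-1}(\x)$ if $\omega_{T-1}(\x)\neq0$, and $\omega_T(\x)=0$ otherwise.
\end{proof}

\section{Proof of Lemma~\ref{le:det}}\label{app:det}

We must show that $\|\hat\tau-\tau\|\le\|e_Y\|+5\mu L^{\mu+1}\|\varepsilon\|$ when $|f|,|\hat f|\le L$ and the loss of $\hat f$ is at most that of $f$.

\begin{proof}
By Theorem~\ref{th:id}, $\hat\tau-\tau=e_Y+\hat f^\mu e_T+(\hat f^\mu-f^\mu)\omega_T$.
Since $|\hat f^\mu-f^\mu|\le\mu L^{\mu-1}|\hat f-f|$ and $\omega_T=f\omega_{T-1}$,
\begin{equation}\label{eq:product}
|\hat\tau-\tau|\le|e_Y|+L^\mu\bigl(|e_T|+\mu\,|(\hat f-f)\omega_{T-1}|\bigr).
\end{equation}
The same recursion gives
\[
(f-\hat f)\omega_{T-1}=(\hat\omega_T-\hat f\hat\omega_{T-1})-(e_T-\hat fe_{T-1}).
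\]
The second bracket on the right has norm at most $2L\|\varepsilon\|$.
So does the first, because its square is one term of the loss:
\[
\|\hat\omega_T-\hat f\hat\omega_{T-1}\|^2
\le\int\ell(\hat f(\x),\x)\,dQ
\le\int\ell(f(\x),\x)\,dQ
=\int\sum_{t<T}(e_{t+1}-fe_t)^2\,dQ
\le4L^2\|\varepsilon\|^2 .
\]
Hence $\|\hat\tau-\tau\|\le\|e_Y\|+L^\mu(1+4\mu L)\|\varepsilon\|$, and $1+4\mu L\le5\mu L$.
\end{proof}

\section{Proof of Theorem~\ref{th:rate}}\label{app:rate}

The theorem asserts the rate $O_p(r_\gamma+r_\alpha+r_\beta)$ in cases (i) and (ii), and the refinement in Eq.~\eqref{eq:uniform}.

\begin{proof}[Proof of the rate]
In both cases, $f$ is a competitor in the minimization that defines $\hat f$, so Lemma~\ref{le:det} applies.
Assumption~\ref{as:rate} gives $\|e_Y\|=O_p(r_\gamma)$ and $\|\varepsilon\|=O_p(r_\alpha+r_\beta)$.
\end{proof}

\begin{proof}[Proof of Eq.~\eqref{eq:uniform}]
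Drop the argument $\x$, and put $m=T-1$, $q=|f|$, $r=r_\alpha+r_\beta$ and $M=\max\{1,\mu/m\}$.
It suffices to find constants $w_t\ge0$ such that
\begin{equation}\label{eq:weights}
|\hat\tau-\tau|\le|e_Y|+\sum_{t=1}^Tw_t|e_t|+o_p(r),\qquad\sum_{t=1}^Tw_t\le4L^{3\mu}M .
\end{equation}
Indeed, $|e_Y|+\sum_tw_t|e_t|$ then has mean at most $4C(r_\gamma+L^{3\mu}Mr)$, and Markov's inequality gives the claim.

If $\omega_m=0$, Eq.~\eqref{eq:product} already has this form.
Otherwise $D=\sum_{t\le m}\omega_t^2>0$, and $\sum_{t\le m}\hat\omega_t^2=D+O_p(r)$ is positive with probability tending to one.
Truncation to $[-L,L]$ cannot increase the distance to $f$, so
\[
|\hat f-f|
\le\frac{\bigl|\sum_{t\le m}\hat\omega_t(e_{t+1}-fe_t)\bigr|}{\sum_{t\le m}\hat\omega_t^2}
=\frac1D\Bigl|\sum_{t\le m}\omega_t(e_{t+1}-fe_t)\Bigr|+O_p(r^2).
\]
The last sum equals $\sum_{t=1}^Tc_te_t$, where $c_1=-f\omega_1$, $c_T=\omega_m$, and $c_t=(1-f^2)\omega_{t-1}$ for $1<t<T$.
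Since $|\omega_{t+1}|=q|\omega_t|$, the middle terms telescope:
\[
B:=\sum_{t=1}^T|c_t|=q|\omega_1|+(1+q)\bigl||\omega_1|-|\omega_m|\bigr|+|\omega_m| .
\]
\begin{itemize}[leftmargin=12pt]
\item If $q\le1$, then $B=(1+2q)|\omega_1|-q|\omega_m|\le3|\omega_1|$.
By the Cauchy--Schwarz inequality, $D\ge\sum_{t\le m}|\omega_t\omega_{m+1-t}|=m|\omega_1\omega_m|$.
Thus $\mu|\omega_m|B/D\le3\mu/m$.
\item If $q>1$, then $B=(2+q)|\omega_m|-|\omega_1|\le3q|\omega_m|$.
Keeping the last $k=\min\{m,\mu\}$ terms of $D$ gives $D\ge kq^{-2(k-1)}\omega_m^2$.
Thus $\mu|\omega_m|B/D\le3q^{2k-1}\mu/k$.
\end{itemize}
In either case $\mu|\omega_m|B/D\le3L^{2\mu}M$.
Eq.~\eqref{eq:product} now yields Eq.~\eqref{eq:weights} with $w_t=L^\mu\bigl(\mathbf 1\{t=T\}+\mu|\omega_mc_t|/D\bigr)$.
\end{proof}

\end{document}
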